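\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\lk}{lk}

\begin{document}
\title{The Exact Breakdown Point of Topological Learning\\ for Hypersurfaces and Solids}
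\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
How much arbitrary contamination can a sample contain before the topology of its support is lost? This article gives the exact answer for compact, possibly disconnected hypersurfaces of every dimension $d\ge2$, with reach at least $\rho$ and sampling density at least $f_{\inf}$. Let $\theta\le1/2$ be the mass of a sphere of radius $\rho$ at density $f_{\inf}$. Under Huber contamination at level $\alpha$, uniformly consistent recovery is possible if and only if $\alpha<\theta/(1+\theta)$. The object recovered is the ambient isotopy type when $d\ge3$, and the homeomorphism type when $d=2$. Below the threshold, the minimax error exponent equals the Chernoff information between Bernoulli laws with means $\alpha$ and $(1-\alpha)\theta$. For $d\ge3$, $\alpha=\lambda\theta$ with $\lambda<1$, and $\theta\to0$, the required sample size has a sharp transition at $\log(1/\theta)/\{\theta(1-\lambda+\lambda\log\lambda)\}$. All three results also hold for solids whose boundary has reach at least $\rho$, with a ball in place of the sphere. They rest on a sharp geometric inequality: no change in the topology of such a hypersurface is cheaper than adding or deleting a whole sphere.

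\section{Introduction}
Topological inference tries to learn the shape of the support of a distribution from a sample. The usual regularity conditions are a lower bound on the reach of the support and a lower bound on the density. Under these conditions a large clean sample determines the topology (Niyogi, Smale and Weinberger, 2008). Real samples also contain outliers, and outliers may imitate a component, a handle or the wall of a cavity.

For a location parameter, robust statistics summarizes this danger by one number, the breakdown point. This article computes the corresponding number for the topology of the support.

\subsection{The Breakdown Point and the Challenge of Arbitrary Contamination}
Mahato and Dhar (2026) pose the problem of recovering the topology of the support of $\PP_s$ from a sample of
\[
\PP_\alpha=(1-\alpha)\PP_s+\alpha\PP_c,
\]
where $\PP_c$ is arbitrary and $\alpha<1/2$. They propose a Huberized distance-to-measure and bound the maximum bias of its persistence diagram. Their bound contains the Hausdorff distance between the supports of $\PP_\alpha$ and $\PP_s$, maximized over $\PP_c$. A point mass of any positive weight belongs to the support, so this term does not decrease with $\alpha$. The bound therefore does not say which contamination levels allow recovery.

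One obstruction is easy to see. If the outliers are heavy enough to cover a sphere of radius $\rho$ at the minimal density, they can forge a component. But an adversary has other options. It can reuse parts of the true support, join two nearby sheets, or suggest that a true piece is itself contamination. We show that none of these is cheaper than the sphere.

\subsection{Related Work}
For clean samples, Niyogi, Smale and Weinberger (2008) recover the homotopy type from a union of balls. Attali et al.\ (2024) found the optimal sampling conditions for that method. Balakrishnan et al.\ (2012, 2013) proved that the minimax risk of homology inference decays exponentially in $n\rho^d$, with different constants in the exponents of the upper and lower bounds. The first of these papers also treats uniform clutter.

Outliers are handled by the distance-to-measure (Chazal, Cohen-Steiner and M\'erigot, 2011; Buchet et al., 2015; Anai et al., 2020), by median-of-means filtrations (Vishwanath et al., 2022), and by discarding points with few neighbours (Kerber and Razanaparany, 2026). These works give sufficient conditions for particular procedures. They do not identify the largest tolerable contamination.

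We use several earlier ideas. The link between Huber contamination and pairs of overlapping distributions goes back to Huber (1964, 1965) and is developed by Chen, Gao and Ren (2018). Lower bounds based on deleting one of many spheres are due to Balakrishnan et al.\ (2013). Chazal, Lieutier, Rossignac and Whited (2010) introduced the ball-map, and showed that hypersurfaces closer than their feature size are isotopic. Lemma~\ref{lem:iso} is a variant of their criterion, and our proof for surfaces uses their map.

\subsection{Objectives and Contributions}
The objective is to find the limits of all procedures, not the tolerance of one filtration. We treat hypersurfaces of dimension $d\ge2$ and solids with regular boundary. There are four contributions.

First, we prove a geometric gap theorem (Theorem~\ref{thm:gap}). Take two compact hypersurfaces of reach at least $\rho$, and suppose that the part of each lying outside the other has less area than a sphere of radius $\rho$. Then they are ambient isotopic if $d\ge3$, and homeomorphic if $d=2$. Second, we deduce the exact breakdown point (Theorem~\ref{thm:bd}). Third, we find the exact minimax error exponent at every smaller contamination level (Theorem~\ref{thm:exp}). Fourth, for solids and for hypersurfaces with $d\ge3$, we find the first-order sample size for large supports, including its dependence on the contamination (Theorem~\ref{thm:size}).

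All the lower bounds already apply to counting connected components. Thus, in each of these senses, learning the whole topology is no harder than counting clusters.

\subsection{Challenges}
Near the threshold, the data do not locate the support accurately. For surfaces, the outliers can fill a flat disc of radius almost $2\rho$. We therefore do not pass through Hausdorff approximation, and instead bound directly the area that a change of topology requires.

There are three difficulties. The area may be shared between the two hypersurfaces, while we need a whole sphere's worth on one of them. The hypersurfaces may overlap with opposite orientations, which lets them enclose volume without differing there. Finally, the calibration that settles $d\ge3$ fails for $d=2$, where a topological argument replaces it.

\subsection{Organization}
Section~\ref{sec:frame} sets out the model. Section~\ref{sec:gap} states the gap theorem and defines the estimator. Section~\ref{sec:large} gives its large-sample properties, and Section~\ref{sec:rob} the breakdown point. Section~\ref{sec:end} lists what remains open. Lemmas are proved in Appendix A and the main results in Appendix B.

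\subsection{Notation}
The ambient space is $\R^{d+1}$. We write $|E|$ for Lebesgue measure, $\area(E)$ for $d$-dimensional Hausdorff measure, and $\Per(E)$ for perimeter. The unit sphere $S^d$ has area $\omega=\omega_d$, and the unit ball has volume $\kappa=\omega/(d+1)$. The open ball is $B(q,r)$, and $E^r$ is the closed $r$-neighbourhood of $E$. Geodesic distance on a hypersurface $M$ is $d_M$. The Kullback--Leibler divergence between Bernoulli laws is $\kl(p,p')$. Their Chernoff information is
\[
\mathcal{E}(p,p')=-\log\inf_{0<t<1}\bigl\{p^tp'^{\,1-t}+(1-p)^t(1-p')^{1-t}\bigr\}.
\]
In particular $\mathcal{E}(0,p')=-\log(1-p')$. We put $0\log0=0$.

\section{Mathematical Framework and Preliminaries}\label{sec:frame}
\subsection{Geometric and Probabilistic Framework}
A closed set has reach at least $\rho$ if every point at distance less than $\rho$ from it has a unique nearest point in it (Federer, 1959). We call a closed set $\Omega\subseteq\R^{d+1}$ a \emph{$\rho$-regular domain} if it is a $(d+1)$-dimensional $C^1$ submanifold with boundary and $\partial\Omega$ has reach at least $\rho$. Every compact boundaryless hypersurface of reach at least $\rho$ bounds a unique compact $\rho$-regular domain. Connectedness is never assumed.

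\subsubsection{Assumptions}
The support $\cS$ of $\PP_s$ belongs to one of two models.
\begin{itemize}
\item[(H)] \textbf{Hypersurfaces.} Here $d\ge2$ and $\cS=\partial\Omega$ for a compact $\rho$-regular domain $\Omega$. We put $\vol=\area$ and $v_0=\omega\rho^d$.
\item[(S)] \textbf{Solids.} Here $d\ge1$ and $\cS=\Omega$ is a compact $\rho$-regular domain. We put $\vol=|\cdot|$ and $v_0=\kappa\rho^{d+1}$.
\end{itemize}
In both models, $\PP_s$ has density at least $f_{\inf}>0$ on $\cS$ with respect to $\vol$. The model and the constants $d,\rho,f_{\inf}$ are known. We set
\[
\theta=f_{\inf}\,v_0
\]
and assume $\theta\le1/2$, so that a support can have two components.

\begin{definition}
Two supports have the same \emph{type} if they are ambient isotopic, with one exception. In model (H) with $d=2$, they have the same type if they are homeomorphic.
\end{definition}

In every case the type determines the homotopy type, and hence all homology groups.

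\subsection{Contamination Model}
We observe $n$ independent draws from $\PP_\alpha=(1-\alpha)\PP_s+\alpha\PP_c$, where $0\le\alpha<1$ is known and $\PP_c$ is any Borel probability measure on $\R^{d+1}$. Since $\PP_c$ may contain a copy of $\PP_s$, smaller contamination levels are included. The empirical measure is $\PP_n$. The minimax risk is
\[
\mathcal{R}_n(\alpha)=\inf_{\widehat T}\ \sup_{\PP_s,\PP_c}\ \PP_\alpha^{n}\bigl(\widehat T\ne\text{type of }\cS\bigr).
\]

\section{The Sphere Gap and the Scan Estimator}\label{sec:gap}
\subsection{The Sphere Gap}
\begin{theorem}[Sphere gap]\label{thm:gap}
Let $d\ge2$, and let $M,N\subset\R^{d+1}$ be compact boundaryless hypersurfaces of reach at least $\rho$. Suppose that
\[
\area(M\setminus N)<\omega\rho^d\qquad\text{and}\qquad\area(N\setminus M)<\omega\rho^d .
\]
Then $M$ and $N$ are ambient isotopic if $d\ge3$, and homeomorphic if $d=2$.
\end{theorem}
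\noindent\textbf{Proof:} See Appendix B.1.\hfill$\blacksquare$

\begin{remark}
The constant is optimal, since $N$ may be $M$ together with a distant sphere of radius $\rho$.

The restriction $d\ge2$ is also needed. Take $\rho=1$ and the segments $\{\pm1\}\times[\sqrt2-2,\,2-\sqrt2]$. Extend each end by a unit arc of angle $\pi/4$ bending away from the vertical axis. The four ends then lie on the diagonals and point along them. Close the figure by a large loop on the right and another on the left. This gives two closed curves. Turning the central part by a right angle gives one closed curve, and each difference has length less than $5.5<2\pi$.
\end{remark}

Data never show that two supports coincide exactly. The estimator needs the following approximate and local version.

\begin{proposition}\label{prop:local}
For each $\varepsilon\in(0,1)$ there are $\eta,R>0$ with the following property. If two supports $\cS,\cS'$ in the model satisfy
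\begin{equation}\label{eq:local}
\vol\bigl(\cS\cap B(q,R)\setminus\cS'^{\,\eta}\bigr)\le(1-\varepsilon)v_0,\qquad
\vol\bigl(\cS'\cap B(q,R)\setminus\cS^{\eta}\bigr)\le(1-\varepsilon)v_0
\end{equation}
for all $q\in\R^{d+1}$, then they have the same type. The ratios $\eta/\rho$ and $R/\rho$ depend only on $d$ and $\varepsilon$, except in model (H) with $d=2$, where they may also depend on $\theta$.
\end{proposition}
\noindent\textbf{Proof:} See Appendix B.2.\hfill$\blacksquare$

\subsection{The Scan Estimator}
Fix $\varepsilon\in(0,1)$ and a threshold $p\in[0,1)$. Partition $\R^{d+1}$ into a grid of half-open cubes of diameter $h=\eta/6$. For a set $E$, let $[E]$ be the union of the cubes at distance at most $h$ from $E$. Thus $E^h\subseteq[E]\subseteq E^{2h}$.

\begin{definition}
A support $\cS$ in the model is \emph{admissible} if
\begin{itemize}
\item[(i)] $\PP_n(\R^{d+1}\setminus[\cS])\le p$; and
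\item[(ii)] $\PP_n([U])>p$ for every union of cubes $U$ of diameter at most $2R+2h$ with $\vol(\cS\cap U)\ge(1-\varepsilon)v_0$.
\end{itemize}
The \emph{scan estimator} returns the type of any admissible support. If there is none, it returns a fixed type.
\end{definition}

Condition (i) says that the support explains nearly all the data. Condition (ii) says that no piece of it of almost a sphere's size is sparsely sampled. The estimator depends only on the cube counts, so it is measurable.

\section{Large Sample Properties}\label{sec:large}
\begin{theorem}[Finite-sample bound]\label{thm:finite}
Assume (H) or (S). Put $\beta_\varepsilon=(1-\alpha)(1-\varepsilon)\theta$, and let $\alpha\le p<\beta_\varepsilon$. For all $n$, $\PP_s$ and $\PP_c$, the scan estimator errs with probability at most
\[
e^{-n\kl(p,\alpha)}+C\theta^{-1}e^{-n\kl(p,\beta_\varepsilon)} .
\]
The first term can be omitted when $\alpha=0$. The constant $C$ depends only on $d$, $\eta/\rho$ and $R/\rho$. The bound remains true if each signal point is moved arbitrarily by a distance of at most $h$.
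\end{theorem}
\noindent\textbf{Proof:} See Appendix B.3.\hfill$\blacksquare$

\medskip
This bound is sharp in two regimes. In the first, the model is fixed and $n\to\infty$.

\begin{theorem}[Exact error exponent]\label{thm:exp}
Assume (H) or (S). If $0\le\alpha<\theta/(1+\theta)$, then
\[
\lim_{n\to\infty}-\frac1n\log\mathcal{R}_n(\alpha)=\mathcal{E}\bigl(\alpha,(1-\alpha)\theta\bigr)>0 .
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix B.4.\hfill$\blacksquare$

\medskip
In the second regime, the support may be large compared with its reach.

\begin{theorem}[Sharp sample size]\label{thm:size}
Assume (S), or (H) with $d\ge3$. Fix $d$, $\lambda\in[0,1)$ and $\gamma\in(0,1)$. Let $\alpha=\lambda\theta$ and
\[
n_*=\frac{\log(1/\theta)}{\theta\,(1-\lambda+\lambda\log\lambda)} .
\]
As $\theta\to0$, we have $\mathcal{R}_n(\alpha)\to0$ if $n\ge(1+\gamma)n_*$, and $\liminf\mathcal{R}_n(\alpha)\ge1/2$ if $n\le(1-\gamma)n_*$.
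\end{theorem}
\noindent\textbf{Proof:} See Appendix B.5.\hfill$\blacksquare$

\begin{remark}
Contamination multiplies the sample size by $(1-\lambda+\lambda\log\lambda)^{-1}$. This factor is about $6.5$ at $\lambda=1/2$, and grows like $2/(1-\lambda)^2$ as $\lambda\to1$.
\end{remark}

\section{Robustness Study: Breakdown}\label{sec:rob}
\subsection{The Breakdown Point}
\begin{theorem}[Exact breakdown point]\label{thm:bd}
Assume (H) or (S), and put $\alpha_*=\theta/(1+\theta)$. If $\alpha<\alpha_*$, then $\mathcal{R}_n(\alpha)\to0$. If $\alpha\ge\alpha_*$, then $\mathcal{R}_n(\alpha)\ge1/2$ for every $n$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix B.4.\hfill$\blacksquare$

\begin{remark}
For surfaces in $\R^3$ with density at least $1/V$, the breakdown point is $4\pi\rho^2/(V+4\pi\rho^2)$.
\end{remark}

\begin{corollary}\label{cor:adv}
Assume (H) or (S). Suppose instead that an adversary inspects a clean sample and replaces at most $\alpha n$ points. Uniformly consistent recovery of the type is possible if $\alpha<\theta/2$, and impossible if $\alpha>\theta/2$.
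\end{corollary}
\noindent\textbf{Proof:} See Appendix B.6.\hfill$\blacksquare$

\subsection{Maximum Bias of Persistence Diagrams}
Let $\mathrm{Dgm}_j(\cS)$ be the degree-$j$ persistence diagram of the distance function to $\cS$, and let $d_B$ be the bottleneck distance. The maximum bias of a diagram-valued functional $T$ is $\sup_{\PP_s,\PP_c}d_B(T(\PP_\alpha),\mathrm{Dgm}_j(\cS))$.

\begin{corollary}\label{cor:pd}
Assume (H) or (S). If $\alpha<\alpha_*$, then in every degree some functional has maximum bias at most $C_d\,\rho$, where $C_d$ depends only on $d$. If $\alpha\ge\alpha_*$, then in degree $0$ every functional has infinite maximum bias.
\end{corollary}
\noindent\textbf{Proof:} See Appendix B.6.\hfill$\blacksquare$

\medskip
So the type can be recovered exactly at every level at which the degree-$0$ diagram can be given a bounded bias.

\section{Concluding Remarks}\label{sec:end}
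In the models studied here, topology can be learned exactly as long as the outliers are too light to forge a sphere, or a ball in the case of solids. This holds in every dimension $d\ge2$, including surfaces in $\R^3$.

Several questions remain. We have not treated codimension two or more, and our proofs use the two sides of a hypersurface. We conjecture that the hypotheses of Theorem~\ref{thm:gap} imply homotopy equivalence for $d\ge2$ in every codimension. For surfaces in $\R^3$ we have proved neither isotopy nor Theorem~\ref{thm:size}. In model (H), the constants $\eta$ and $R$ come from a compactness argument and are not explicit. Finally, we make no claim about the running time of the scan estimator. It would be useful to know whether a computable filtration attains $\alpha_*$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\subsection*{Notation and Definitions}
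By scaling, we take $\rho=1$. A $1$-regular domain need not be compact, and may be $\emptyset$ or $\R^{d+1}$. Let $M=\partial\Omega$, let $\nu$ be the outward unit normal, and let $u$ be the signed distance to $M$, negative inside $\Omega$. We use the following standard facts. For (F1) and (F2), see Federer (1959).

\begin{itemize}
\item[(F1)] The function $u$ is $1$-Lipschitz, and it is $C^1$ on $\{|u|<1\}$. We have $u(x+t\nu(x))=t$ for $x\in M$ and $|t|\le1$. The normal $\nu$ is $1$-Lipschitz for $d_M$, so the principal curvatures exist almost everywhere and lie in $[-1,1]$. Distinct components of $M$ are at least $2$ apart. A unit ball centred on a support contains $\vol$-measure at least $c_d>0$ of that support.
\item[(F2)] Every sequence of $1$-regular domains has a subsequence converging to a $1$-regular domain. The signed distances, truncated to $[-1,1]$, converge locally uniformly, and the boundaries converge locally in $C^1$.
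\item[(F3)] Every compact component of $M$ has area at least $\omega$, because its Gauss map is onto and has Jacobian at most $1$.
\item[(F4)] Let $d=2$, and let $M$ be compact and connected. Every rectifiable $1$-cycle of length $L<2\pi$ in $M$ bounds, modulo $2$, a set of area at most $2\pi-\sqrt{4\pi^2-L^2}$.
\end{itemize}
We recall why (F4) holds. The surface has curvature at most $1$ in the sense of Alexandrov (Alexander and Bishop, 2006, with the distance bound of Boissonnat, Lieutier and Wintraecken, 2019). Its closed geodesics have length at least $2\pi$, by Fenchel's theorem. Hence it is CAT(1) (Bridson and Haefliger, 1999, II.4.16). By Reshetnyak (1968), a closed curve of length $L<2\pi$ then bounds a $1$-Lipschitz image of a convex spherical region of perimeter $L$. Such a region satisfies the stated area bound. Finally, a cycle is a sum of closed curves whose lengths add (Federer, 1969, 4.2.25), and the bound is superadditive in $L$.

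Now let $\Omega'$ be a second $1$-regular domain, with boundary $N$, normal $\nu'$ and signed distance $v$. Put
\[
a=\area(M\setminus N),\qquad b=\area(N\setminus M),\qquad Z^\pm=\{z\in M\cap N:\nu(z)=\pm\nu'(z)\},
\]
\[
G_+=\{u\le-1,\ v\ge1\},\qquad G_-=\{u\ge1,\ v\le-1\}.
\]
The set $G_+$ consists of the centres of open unit balls contained in $\Omega\setminus\Omega'$. Exchanging the domains exchanges $G_+$ and $G_-$. Outside $Z=Z^+\cup Z^-$ the hypersurfaces meet transversally, so $(M\cap N)\setminus Z$ has area zero. We record three observations.

\begin{itemize}
\item[(O1)] If $z\in Z^-$, then $z-\nu(z)\in G_+$ and $z+\nu(z)\in G_-$.
\item[(O2)] Suppose that $|u(q)|<1$, $u(q)=-v(q)$ and $\nabla u(q)=-\nabla v(q)$. Then the nearest points $q-u\nabla u$ and $q-v\nabla v$ coincide and belong to $Z^-$.
\item[(O3)] If $u(q)\le-1$ and $x\in M$, then $|x+\nu(x)-q|\ge2$, that is,
\begin{equation}\label{eq:star}
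2\langle x-q,\nu(x)\rangle\ge3-|x-q|^2 .
\end{equation}
If $u(q)\ge1$, the same holds with $-\nu$ in place of $\nu$. Adding the inequalities for $M$ and $N$ gives $|z-q|\ge\sqrt3$ for all $q\in G_+$ and $z\in Z^+$.
\end{itemize}

\subsection*{Appendix A}

\begin{lemma}[No unit ball]\label{lem:iso}
If $\Omega,\Omega'$ are compact and $G_+=G_-=\emptyset$, then an ambient isotopy carries $\Omega$ to $\Omega'$.
\end{lemma}
\noindent\textbf{Proof:}
Let $\phi(s)=\sin(\pi s/2)$ for $|s|\le1$, and $\phi(s)=\operatorname{sign}s$ otherwise. Since $\phi'(\pm1)=0$, the functions
\[
F_t=(1-t)\phi(u)+t\phi(v),\qquad 0\le t\le1,
\]
are $C^1$. They equal $1$ outside a compact set. We show that $0$ is a regular value of each. This is clear for $t\in\{0,1\}$, so let $0<t<1$ and $F_t(q)=0$.

If $|u(q)|\ge1$ and $|v(q)|\ge1$, then $q\in G_+\cup G_-$, which is empty. If exactly one of these inequalities holds, exactly one term of $\nabla F_t(q)$ is nonzero. If neither holds and $\nabla F_t(q)=0$, then $\nabla u=-\nabla v$ and $(1-t)\phi'(u)=t\phi'(v)$ at $q$. Together with $F_t(q)=0$, this gives $\tan(\pi u/2)=-\tan(\pi v/2)$, so $u=-v$. By (O2) and (O1), $G_+\ne\emptyset$, a contradiction.

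The sets $\{F_t\le0\}$ are therefore ambient isotopic. Indeed, for $t$ near $t_0$, the zero set of $F_t$ is a graph over that of $F_{t_0}$ along a smooth transversal flow. Sliding along the flow carries one to the other.\hfill$\blacksquare$

\begin{lemma}[Unit balls of both kinds]\label{lem:two}
Let $d\ge2$ and $|\Omega\triangle\Omega'|<\infty$. If $G_+$ and $G_-$ are both nonempty, then $a+b\ge2\omega$.
\end{lemma}
\noindent\textbf{Proof:}
Put $C_+=\{u<0<v\}$, $C_-=\{v<0<u\}$ and $\zeta=\area(Z^-)$. The sets $G_\pm$ are compact because $|C_\pm|<\infty$. By (O1), $Z^-$ is then compact, so $\zeta<\infty$. The formulas for perimeters of set differences (Maggi, 2012, Section 16.1) give
\begin{equation}\label{eq:per}
\Per(C_+\cup C_-)=a+b,\qquad \Per(C_+)+\Per(C_-)=a+b+2\zeta .
\end{equation}
Write $|C_\pm|=\kappa(1+x_\pm)$, where $x_\pm\ge0$. The main step is to prove
\begin{equation}\label{eq:excess}
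x_++x_-\ge4\zeta/\omega .
\end{equation}

Let $k_1,\dots,k_d$ be the eigenvalues of $d\nu$. The half-tubes
\[
T_\pm=\{z\mp t\nu(z):z\in Z^-,\ 0<t<1\}
\]
lie in $C_\pm$. By the area formula,
\[
|T_+|+|T_-|=\int_{Z^-}J,\qquad J=\int_{-1}^1\prod_i(1+tk_i)\,dt .
\]

Let $Y_+$ be the set of $z\in Z^-$ such that $z-\nu(z)$ maximizes $\langle\nu(z),\cdot\rangle$ over $G_+$. Let $W_+\subseteq C_+$ consist of the points $q+t\xi$ such that $0<t<1$, $\xi\in S^d\setminus\nu(Y_+)$, and $q$ maximizes $\langle\xi,\cdot\rangle$ over $G_+$. Here $q$ is the unique point of $\conv G_+$ nearest to $q+t\xi$. Subtracting the nearest point of a convex set is a $1$-Lipschitz map. It sends $W_+$ onto the unit cone over $S^d\setminus\nu(Y_+)$. Hence
\[
|W_+|\ge\kappa-\frac1{d+1}\int_{Y_+}\Bigl|\prod_ik_i\Bigr| .
\]

The sets $W_+$ and $T_+$ are disjoint. Indeed, $G_+\subseteq\{u\le-1\}$, so $z-\nu(z)$ is a point of $G_+$ nearest to $z-t\nu(z)$. A common point would therefore have $q=z-\nu(z)$ and $\xi=\nu(z)\in\nu(Y_+)$.

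For $z,z'\in Y_+$, the two maximality conditions give
\[
\bigl\langle\nu(z)-\nu(z'),\,(z-\nu(z))-(z'-\nu(z'))\bigr\rangle\ge0 .
\]
Differentiating at density points shows that $k_i(1-k_i)\ge0$. So all $k_i\ge0$ almost everywhere on $Y_+$.

Define $Y_-$ and $W_-$ in the same way from $G_-$ and $-\nu$. Then all $k_i\le0$ almost everywhere on $Y_-$, and the curvatures vanish almost everywhere on $Y_+\cap Y_-$. Adding the four volumes gives
\[
|C_+|+|C_-|\ge2\kappa+\int_{Z^-}\Bigl(J-\frac{\mathbf 1_{Y_+\cup Y_-}}{d+1}\Bigl|\prod_ik_i\Bigr|\Bigr).
\]

We check that the integrand is at least $4/(d+1)$. The function $J$ is affine in each $k_i$, so its minimum is at a vertex of $[-1,1]^d$. At a vertex with $j$ positive entries it equals $2^{d+1}/\{(d+1)\binom dj\}$, and $\binom dj\le2^{d-1}$. This settles the points outside $Y_+\cup Y_-$. If all $k_i\in[0,1]$, then
\[
\int_0^1\prod_i(1+tk_i)\,dt\ge1+\frac{\prod_ik_i}{d+1},\qquad\int_0^1\prod_i(1-tk_i)\,dt\ge\frac1{d+1}.
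\]
So on $Y_+$, and likewise on $Y_-$, the integrand is at least $(d+2)/(d+1)\ge4/(d+1)$. This proves \eqref{eq:excess}.

By the isoperimetric inequality, $\Per(E)\ge\omega(|E|/\kappa)^{2/3}$ whenever $\kappa\le|E|<\infty$, since $d/(d+1)\ge2/3$. If $x_++x_-\ge1$, then \eqref{eq:per} gives $a+b\ge3^{2/3}\omega>2\omega$. Otherwise we use $(1+x)^{2/3}\ge1+x/2$ on $[0,1]$ to get
\[
a+b+2\zeta\ge\omega\Bigl(2+\frac{x_++x_-}2\Bigr)\ge2\omega+2\zeta .
\]
This completes the proof.\hfill$\blacksquare$

\begin{lemma}[A unit ball of one kind]\label{lem:one}
Let $d\ge3$ and $|\Omega\triangle\Omega'|<\infty$. If $G_+\ne\emptyset$ and $G_-=\emptyset$, then $\max(a,b)\ge\omega$.
\end{lemma}
\noindent\textbf{Proof:}
Assume that $0\in G_+$. Let $B=B(0,\sqrt3)$, and let $\sigma$ be the uniform probability measure on $S^d$. By (O1), $Z^-=\emptyset$. By (O3), $Z^+$ misses $B$. Hence $M\cap N\cap B$ has area zero.

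\emph{Step 1: radial graphs.} By \eqref{eq:star}, a ray from $0$ can meet $M\cap B$ only transversally and outwards. So it meets $M\cap B$ at most once. Thus $M\cap B$ is a radial $C^1$ graph over an open set $E_M\subseteq S^d$. In the same way, $N\cap B$ is a radial graph over an open set $E_N$.

Almost every ray meets $M\cup N$, because $|\Omega\setminus\Omega'|<\infty$. Up to its first hit, the ray lies in $\Omega\setminus\Omega'$. If that hit is in $Z^+$, the ray must be tangent to $M$ there. By the area formula, the directions of such rays form a null set. So do the directions of the points of $(M\cap N)\setminus Z$. Therefore almost every direction outside $E_M\cup E_N$ is that of a point of $M\triangle N$ lying outside $B$.

It follows that, for one of the two hypersurfaces, the directions of its graph and of its unshared part outside $B$ together have $\sigma$-measure at least $1/2$. The rest of the proof uses only this fact, so suppose it holds for $M$.

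Put $E=E_M$, $e=\sigma(E)$ and $s_1=3^{d/2}$. On $E$, let $s$ be the $d$-th power of the radial function. Elsewhere put $s=s_1$. Then $1\le s\le s_1$. The truncations $\min(s,s_1-\delta)$ are Lipschitz, and their gradients are bounded in $L^1$ by a multiple of $\area(M\cap B)$. So $s\in W^{1,1}(S^d)$, and $\nabla s=0$ almost everywhere outside $E$.

Outside $B$, radial projection to $S^d$ divides area by at least $s_1$. The formula for the area of a radial graph now gives
\begin{equation}\label{eq:graph}
\frac a\omega\ge\int_E\sqrt{s^2+g^2}\,d\sigma+s_1\Bigl(\frac12-e\Bigr)_+,\qquad g=\frac{|\nabla s|}d .
\end{equation}

\emph{Step 2: a numerical inequality.} The Cheeger constant of $S^d$ is attained by a hemisphere and equals $2\omega_{d-1}/\omega_d$. Put $\Lambda=\Lambda_d=d\omega_d/(2\omega_{d-1})$. For $\psi\in W^{1,1}(S^d)$ with median $m$,
\begin{equation}\label{eq:cheeger}
\frac\Lambda d\int|\nabla\psi|\,d\sigma\ge\int|\psi-m|\,d\sigma .
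\end{equation}
We have $\Lambda_3=3\pi/4$, $\Lambda_4=8/3$ and $\Lambda_{d+2}=\Lambda_d(d+2)/(d+1)$. Since $1+9\pi^2/16<27/4$ and $1+64/9<81/4$, induction gives
\begin{equation}\label{eq:key}
1+\Lambda^2\le s_1^2/4\qquad\text{for all }d\ge3 .
\end{equation}

\emph{Step 3: calibration.} Let $m$ be a median of $s$. Choose $m=s_1$ if $e\le1/2$.

Suppose first that $m\ge s_1/2$. Use $\sqrt{s^2+g^2}\ge(s+\Lambda g)/\sqrt{1+\Lambda^2}$ in \eqref{eq:graph}, and then apply \eqref{eq:cheeger}. This gives
\[
\sqrt{1+\Lambda^2}\;\frac a\omega\ge\int\bigl(s\mathbf 1_E+|s-m|\bigr)\,d\sigma+s_1\Bigl(\frac12-e\Bigr)_+ .
\]
If $e\le1/2$, the right side equals $s_1/2$. If $e>1/2$, then $m<s_1$. Split the sphere into two sets of measure $1/2$, with $s\le m$ on the first and $s\ge m$ on the second. On the first, the integrand equals $m$. On the second, it is at least $\min(m,s_1-m)=s_1-m$. So the right side is again at least $s_1/2$. By \eqref{eq:key}, $a\ge\omega$.

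Suppose now that $m<s_1/2$. By the Cauchy--Schwarz inequality,
\[
\sqrt{s^2+g^2}\ge1+g\sqrt{1-s^{-2}}.
\]
Apply \eqref{eq:cheeger} to $\psi=\max(s,s_1/2)$, which has median $s_1/2$ and equals $s_1$ outside $E$. Then
\[
\frac a\omega\ge e+\sqrt{1-\frac4{s_1^2}}\int\frac{|\nabla\psi|}d\,d\sigma\ge e+(1-e)\frac{\sqrt{s_1^2/4-1}}\Lambda\ge1,
\]
again by \eqref{eq:key}.\hfill$\blacksquare$

\begin{lemma}[Distance to the common part]\label{lem:collar}
Let $r_*=\pi/3+2-\sqrt3$, and let $x\in M$.
\begin{itemize}
\item[(a)] If $z\in Z$ and $d_M(x,z)<r_*$, then $\dist(x,N)<1$.
\item[(b)] If $z\in Z^+$ and $x-\nu(x)\in G_+$, then $d_M(x,z)\ge\pi/3$. Likewise, $d_N(y,z)\ge\pi/3$ if $y\in N$ and $y+\nu'(y)\in G_+$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:}
Let $|u(q)|\ge1$, and consider $r=|\cdot-q|$ on $M$. Where $r\le\sqrt3$, (O3) gives
\[
|\nabla_Mr|^2\le1-\frac{(3-r^2)^2}{4r^2}.
\]
With $r^2=5-4\cos t$, this says that $|\nabla_Mt|\le1$. So a path in $M$ starting at $r=1$ needs length at least $\pi/3$ to reach $r=\sqrt3$. It needs length at least $r_*$ to reach $r=2$.

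For (a), apply this to both points $q=z\pm\nu(z)$. Each is at distance less than $2$ from $x$, and $v$ takes the values $1$ and $-1$ at them. Hence $|v(x)|<1$. For (b), take $q=x-\nu(x)$ and recall that $|z-q|\ge\sqrt3$. The proof for $N$ is the same.\hfill$\blacksquare$

\subsection*{Appendix B}
\subsubsection*{B.1.\quad Proof of Theorem \ref{thm:gap}}
Let $\Omega,\Omega'$ be the compact domains bounded by $M,N$. If $d\ge3$, Lemmas~\ref{lem:two} and~\ref{lem:one} show that $G_+=G_-=\emptyset$, and Lemma~\ref{lem:iso} finishes the proof. From now on $d=2$ and $a,b<4\pi$.

\medskip
\emph{Step 1: the components correspond.} Call a component of $M$ and a component of $N$ \emph{adjacent} if they share positive area. By (F3), every component is adjacent to at least one. We claim that
\begin{equation}\label{eq:poor}
\text{if $M_1$ is adjacent to two components of $N$, then }\area(M_1\cap N)<2\pi .
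\end{equation}

Let $N_1$ be one of these components. Put $Z_1=Z\cap M_1\cap N_1$ and $Z_2=(Z\cap M_1)\setminus N_1$. Apply Lemma~\ref{lem:collar}(a) to each component of $N$ separately. Since components are at least $2$ apart, we get
\[
d_M(Z_1,Z_2)\ge2r_*>L:=1+\pi/2 .
\]
On $M_1$, let $\delta=d_M(\cdot,Z_1)$ and $w(t)=\area\{0<\delta\le t\}$. Then $w(L)\le a<4\pi$.

Define $I(m)=\sqrt{m(4\pi-m)}$ for $m\le2\pi$, and $I(m)=2\pi$ for larger $m$. Put $m_i=\area(Z_i)$. For $0<t<L$, the two sides of the level set $\{\delta=t\}$ have areas at least $m_1+w(t)$ and $m_2+w(L)-w(t)$. By the coarea formula and (F4), for almost every such $t$,
\[
w'(t)\ge\min\bigl\{I(m_1+w(t)),\ I(m_2+w(L)-w(t))\bigr\}.
\]
For $I_1,I_2\le2\pi$ we have $1/\min(I_1,I_2)\le1/I_1+1/I_2-1/(2\pi)$. Dividing and integrating therefore gives
\[
L\le\frac{w(L)}{2\pi}+K(m_1)+K(m_2),\qquad K(m)=\int_m^\infty\Bigl(\frac1{I}-\frac1{2\pi}\Bigr).
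\]
The function $K$ is convex, with $K(0)=\pi/2-1$ and $K=0$ on $[2\pi,\infty)$. If $m_1+m_2\ge2\pi$, then $K(m_1)+K(m_2)\le\pi/2-1$, and so $w(L)\ge4\pi$. This contradiction proves \eqref{eq:poor}. The same claim holds with $M$ and $N$ exchanged.

Now suppose that $M_1$ is adjacent to $N_1$ and $N_2$. Each $N_j$ is adjacent either to $M_1$ alone or to at least two components. In both cases $\area(N_j\cap M)<2\pi$. By (F3), $b>2(4\pi-2\pi)$, a contradiction.

By symmetry, adjacency is a bijection. Each adjacent pair again satisfies the hypotheses of the theorem. We may therefore assume that $M$ and $N$ are connected. Both are orientable, so it remains to compare their genera.

\medskip
\emph{Step 2: the ball-map.} By Lemma~\ref{lem:two}, we may assume that $G_-=\emptyset$. Then $Z^-=\emptyset$. Put
\[
D_M=\{x\in M:x-\nu(x)\in G_+\},\qquad D_N=\{y\in N:y+\nu'(y)\in G_+\},
\]
and let $\Sigma=\{|u|<1,\ u+v=0\}$.

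For $x\in M$, the function $t\mapsto t+v(x+t\nu(x))$ is nondecreasing on $[-1,1]$. It is positive at $t=1$, because $G_-=\emptyset$. It is negative at $t=-1$ exactly when $x\notin D_M$. At a zero in $(-1,1)$, its derivative is $1+\langle\nabla u,\nabla v\rangle$, which is positive by (O2).

Hence there is no such zero when $x\in D_M$. When $x\notin D_M$ there is exactly one, and it depends continuously on $x$. So nearest-point projection is a homeomorphism from $\Sigma$ onto $M\setminus D_M$. The same argument applies to $N$. Thus $M\setminus D_M$ and $N\setminus D_N$ are homeomorphic.

\medskip
\emph{Step 3: the removed sets carry no homology.} We claim that, for small $\epsilon>0$, no nonseparating simple closed Lipschitz curve $\Gamma\subset M$ lies within geodesic distance $\epsilon$ of $D_M$. Suppose that one does. Let $\iota(x)=x-\nu(x)$. This map is $2$-Lipschitz for $d_M$ and takes values in $\{u=-1\}$.

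First we bound the diameter $\Delta$ of $\iota(\Gamma)$. Since $a+b<8\pi$, the isoperimetric inequality gives $|\Omega\triangle\Omega'|<2^{3/2}\kappa$. The open balls of radius $1-2\epsilon$ centred on the connected set $\iota(\Gamma)$ lie in $\Omega\setminus\Omega'$. Slicing their union by planes perpendicular to a diameter gives
\[
(1-2\epsilon)^3\kappa+\pi(1-2\epsilon)^2\Delta<2^{3/2}\kappa .
\]
As $\kappa=4\pi/3$, we get $\Delta<5/2$ for small $\epsilon$. By Jung's theorem, $\iota(\Gamma)$ lies in a ball of radius less than $2$.

If a set lies in a closed ball of radius $r$, each point of its convex hull is within distance $r$ of the set. So a subset of $\{u=-1\}$ lying in a ball of radius less than $2$ has its convex hull in $\{u<1\}$. In particular, $\iota(\Gamma)$ is contractible in $\{u<1\}$.

Next, cut $M$ along $\Gamma$. This gives a connected surface with two boundary circles $\Gamma_1,\Gamma_2$. We show that they are at distance at least $2$ in the cut surface. Otherwise a path $c$ of length less than $2$ joins them. Close $c$ by an arc of $\Gamma$ to obtain a loop $\Gamma'$ with intersection number $\Gamma\cdot\Gamma'=\pm1$.

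In $\iota(\Gamma')$, straighten the image of the arc to a chord inside $\conv\iota(\Gamma)$. The resulting loop lies in $\conv\iota(c)$. The path $\iota(c)$ has length less than $4$, so it lies in a ball of radius less than $2$. Hence $\iota(\Gamma')$ is also contractible in $\{u<1\}$. Seifert's identity for curves on a surface in $\R^3$ states that
\[
\pm\,\Gamma\cdot\Gamma'=\lk(\Gamma-\nu,\Gamma'+\nu)-\lk(\Gamma+\nu,\Gamma'-\nu).
\]
Both linking numbers vanish, because the outer curves lie in $\{u=1\}$. This is a contradiction.

The open collars of width $1$ along $\Gamma_1$ and $\Gamma_2$ are therefore disjoint. If $1+\epsilon<\pi/3$, they miss $Z$ by Lemma~\ref{lem:collar}(b). For almost every $t\in(0,1)$, the set at distance $t$ from $\Gamma_i$ carries a cycle homologous to $\Gamma$. This cycle is nonzero in homology modulo $2$, so its length is at least $2\pi$ by (F4). The coarea formula gives $a\ge2\cdot2\pi$, a contradiction. The claim follows. The same proof applies to $D_N$, with $\iota(y)=y+\nu'(y)$ and with $-v$ in place of $u$.

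\medskip
\emph{Step 4: the genera agree.} Choose a triangulated compact neighbourhood $V$ of $D_M$ within distance $\epsilon$ of $D_M$. The group $H_1(V;\mathbb Z_2)$ is generated by simple closed curves. By Step 3, it maps to zero in $H_1(M;\mathbb Z_2)$. By Poincar\'e--Lefschetz duality, the map $H_1(M\setminus D_M;\mathbb Z_2)\to H_1(M;\mathbb Z_2)$ is onto.

So the mod $2$ intersection form of $M\setminus D_M$ has rank equal to twice the genus of $M$. The same holds for $N$. This rank is a topological invariant, so the genera agree by Step 2.\hfill$\blacksquare$

\subsubsection*{B.2.\quad Proof of Proposition \ref{prop:local}}
\emph{Model (S).} If the types differ, Lemma~\ref{lem:iso} gives, say, $B(q,1)\subseteq\cS\setminus\cS'$. Then $B(q,1-\eta)$ misses $\cS'^{\,\eta}$. Take $R=1$ and choose $\eta$ with $(1-\eta)^{d+1}>1-\varepsilon$.

\medskip
\emph{Model (H).} Suppose that the proposition fails. Then there are compact hypersurfaces $M_k=\partial\Omega_k$ and $N_k=\partial\Omega_k'$ of different types that satisfy \eqref{eq:local} with $\eta=1/k$ and $R=k$.

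Translate these pairs arbitrarily, and take any limit $(\Omega,\Omega')$ given by (F2). Each relatively compact open subset of $M\setminus N$ is a $C^1$ limit of subsets of $M_k\cap B(0,k)\setminus N_k^{1/k}$. The same holds with the roles exchanged. Hence every such limit satisfies
\begin{equation}\label{eq:limit}
a,b\le(1-\varepsilon)\omega .
\end{equation}

Let $d\ge3$. In any limit, $\Omega\triangle\Omega'$ has perimeter less than $2\omega$. By the isoperimetric inequality, this set or its complement has volume less than $2^{(d+1)/d}\kappa<3\kappa$.

Put $g_k(q)=|(\Omega_k\triangle\Omega'_k)\cap B(q,2)|$, and note that $|B(q,2)|\ge16\kappa$. Suppose that $g_k(q_k)=3\kappa$ for infinitely many $k$. Centring at $q_k$ gives a limit in which both sets have volume at least $3\kappa$, which is impossible. Each $g_k$ is continuous and vanishes at infinity. Hence $g_k<3\kappa$ everywhere for large $k$.

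By Lemma~\ref{lem:iso}, the $k$-th pair has a point in $G_+\cup G_-$. Centre the pairs at these points and pass to a limit. Then $0\in G_+\cup G_-$ for the limit pair. The bound on $g_k$ shows that the complement of $\Omega\triangle\Omega'$ has infinite volume. So $|\Omega\triangle\Omega'|<\infty$. Lemmas~\ref{lem:two} and~\ref{lem:one} now contradict \eqref{eq:limit}.

Let $d=2$, with $\theta$ fixed. The surfaces have area at most $\omega/\theta$. By (F1), the components of $(M_k\cup N_k)^1$ have diameter bounded in terms of $\theta$. In one of these components, the parts of $M_k$ and $N_k$ are not homeomorphic. Keep only these parts, which still satisfy \eqref{eq:local}, and translate them into a fixed ball.

The limits $M,N$ are then compact. They are homeomorphic by \eqref{eq:limit} and Theorem~\ref{thm:gap}. The truncated signed distances converge uniformly. So by Lemma~\ref{lem:iso}, $M_k$ is isotopic to $M$ and $N_k$ to $N$ for large $k$ along the subsequence. This is a contradiction.\hfill$\blacksquare$

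\subsubsection*{B.3.\quad Proof of Theorem \ref{thm:finite}}
We first show that two admissible supports $\cS,\cS'$ have the same type. Fix $q$, put $Y=\cS'\cap B(q,R)\setminus\cS^\eta$, and let $U$ be the union of the cubes meeting $Y$. Then $[U]\subseteq Y^{3h}$, which is disjoint from $[\cS]\subseteq\cS^{2h}$. Condition (i) for $\cS$ gives $\PP_n([U])\le p$. Condition (ii) for $\cS'$ then gives
\[
\vol(Y)\le\vol(\cS'\cap U)<(1-\varepsilon)v_0 .
\]
By symmetry \eqref{eq:local} holds, and Proposition~\ref{prop:local} applies.

It remains to bound the probability that the true support is not admissible. Signal points lie in $[\cS]$, even after a displacement of size $h$. So (i) can fail only if a $\mathrm{Bin}(n,\alpha)$ variable exceeds $np$. This has probability at most $e^{-n\kl(p,\alpha)}$, and is impossible if $\alpha=0$.

Let $U$ be as in (ii). Each observation is a signal point originating in $U$ with probability at least $\beta_\varepsilon$, and such points end in $[U]$. So (ii) fails for $U$ with probability at most $e^{-n\kl(p,\beta_\varepsilon)}$.

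By (F1) and $\vol(\cS)\le v_0/\theta$, the support is covered by at most $v_0/(c_d\theta)$ balls of radius $2$. Each $U$ in (ii) meets one of them. The number of such sets meeting a given ball is bounded in terms of $d$, $\eta$ and $R$. A union bound completes the proof.\hfill$\blacksquare$

\subsubsection*{B.4.\quad Proof of Theorems \ref{thm:exp} and \ref{thm:bd}}
Put $\beta=(1-\alpha)\theta$. Then $\alpha<\alpha_*$ exactly when $\alpha<\beta$.

\emph{Upper bound.} Let $\alpha<\beta$, and take $\varepsilon$ so small that $\alpha<\beta_\varepsilon$. If $\alpha>0$, choose $p\in(\alpha,\beta_\varepsilon)$ with $\kl(p,\alpha)=\kl(p,\beta_\varepsilon)$. The common value is $\mathcal E(\alpha,\beta_\varepsilon)$. If $\alpha=0$, choose $p=0$. Theorem~\ref{thm:finite} gives
\[
\liminf_{n\to\infty}-\frac1n\log\mathcal R_n(\alpha)\ge\mathcal E(\alpha,\beta_\varepsilon).
\]
Now let $\varepsilon\to0$.

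\emph{Lower bound.} Let $\UU_0,\UU_1$ be uniform on two distant unit spheres, or on two distant unit balls in model (S). Since $\theta\le1/2$, both $\UU_0$ and $(1-\theta)\UU_0+\theta\UU_1$ are permitted signals. Their supports have one and two components. Put $\QQ_t=(1-t)\UU_0+t\UU_1$.

Contaminating the first signal can produce $\QQ_t$ for any $t\le\alpha$. Contaminating the second with $\UU_0$ produces $\QQ_\beta$. If $\alpha\ge\beta$, both signals produce $\QQ_\beta$, so $\mathcal R_n(\alpha)\ge1/2$. If $\alpha<\beta$, an estimator of the type yields a test of $\QQ_\alpha$ against $\QQ_\beta$. This is a test between two Bernoulli laws, and its optimal error exponent is $\mathcal E(\alpha,\beta)$ (Chernoff, 1952).\hfill$\blacksquare$

\subsubsection*{B.5.\quad Proof of Theorem \ref{thm:size}}
Write $H(\lambda)=1-\lambda+\lambda\log\lambda$.

\emph{Upper bound.} Take $p=\lambda'\theta$ with $\lambda<\lambda'<1-\varepsilon$. As $\theta\to0$,
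\[
\frac{\kl(p,\beta_\varepsilon)}\theta\to(1-\varepsilon)H\Bigl(\frac{\lambda'}{1-\varepsilon}\Bigr).
\]
Choose $\varepsilon$ and $\lambda'-\lambda$ so small that this limit exceeds $H(\lambda)/(1+\gamma)$. The constant $C$ in Theorem~\ref{thm:finite} does not depend on $\theta$. So the second term there tends to zero when $n\ge(1+\gamma)n_*$. The first tends to zero because $n\theta\to\infty$.

\emph{Lower bound.} Take $k=\lfloor1/\theta\rfloor$ distant unit spheres, or balls. Let $\QQ^{(0)}$ be uniform on their union. This is a permitted signal, contaminated by itself. For $1\le i\le k$, let $\QQ^{(i)}$ arise from the uniform signal on all but the $i$-th sphere, with contamination uniform on the $i$-th. The signal has $k$ components in the first case and $k-1$ in the others.

Let $L_i$ be the likelihood ratio of $n$ observations under $\QQ^{(i)}$ with respect to $\QQ^{(0)}$. It is a nonincreasing function of the count on the $i$-th sphere. Let $n\le(1-\gamma)n_*$. Under $\QQ^{(i)}$, the variable $\log L_i$ has mean
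\[
n\kl(\alpha,1/k)\le(1-\gamma+o(1))\log k
\]
and variance $O(n\theta)=O(\log k)$.

Put $t=k^{1-\gamma/2}$ and $L_i'=\min(L_i,t)$. Write $\mathbb E_0$ for expectation under $\QQ^{(0)}$. Then $\mathbb E_0L_i'$ is at least the probability of $\{L_i\le t\}$ under $\QQ^{(i)}$. This tends to $1$ by Chebyshev's inequality.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So under $\QQ^{(0)}$, the average of the $L_i'$ has variance at most $t/k\to0$. Since $\mathbb E_0L_i=1$, it follows that
\[
\mathbb E_0\Bigl|\frac1k\sum_{i=1}^kL_i-1\Bigr|\to0 .
\]
The law of the sample under $\QQ^{(0)}$ and the mixture of the other $k$ laws are thus at total variation distance $o(1)$. Hence $\mathcal R_n(\alpha)\ge1/2-o(1)$.\hfill$\blacksquare$

\subsubsection*{B.6.\quad Proof of Corollaries \ref{cor:adv} and \ref{cor:pd}}
For Corollary~\ref{cor:adv}, let $2\alpha<(1-\varepsilon)\theta$ and take $p=\alpha$. The true support always satisfies (i). It satisfies (ii) whenever each set $U$ contained more than $2\alpha n$ points of the clean sample. This has probability tending to one, by the union bound in B.3.

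Conversely, the two signals in B.4 are both at total variation distance $\theta/2$ from $\QQ_{\theta/2}$. By maximal coupling, either sample can be turned into a sample of $\QQ_{\theta/2}$ with $\mathrm{Bin}(n,\theta/2)$ replacements. If $\alpha>\theta/2$, this is within the budget with probability tending to one.

For Corollary~\ref{cor:pd}, let $\alpha<\alpha_*$. Suppose that signals with supports $\cS$ and $\cS'$ produce the same $\PP_\alpha$. Then
\[
(1-\alpha)f_{\inf}\vol(\cS\setminus\cS')\le\PP_\alpha(\cS\setminus\cS')\le\alpha ,
\]
so $\vol(\cS\setminus\cS')<v_0$. Every component of $\cS$ has measure at least $v_0$, and hence meets $\cS'$. A path in $\cS$ from a point at distance $r$ from $\cS'$ to $\cS'$ passes through the centres of at least $r/2-1$ disjoint unit balls that miss $\cS'$. By (F1), $r\le C_d$. By symmetry, the Hausdorff distance between the supports is at most $C_d$.

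Let $T(\PP_\alpha)$ be the diagram of any compatible support. The bound follows from the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007).

If $\alpha\ge\alpha_*$, the two signals in B.4 produce the same law. The bottleneck distance between their degree-$0$ diagrams tends to infinity as the spheres move apart.\hfill$\blacksquare$

\end{document}
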